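# An error bound with cubic remainder for smooth CPG constraints and applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Constant Positive Generator (CPG) constraint qualification, unlike the constant rank conditions that it generalizes, does not imply an error bound. We determine by how much the error bound can fail. If CPG holds at $x$ and the constraints are $C^3$, then the distance from a nearby point $y$ to the feasible set is bounded by a multiple of the infeasibility of $y$ plus a remainder of order $\|y-x\|^3$. The exponent is optimal. For $C^2$ problems the remainder is $o(\|y-x\|^2)$, which gives no-gap second-order optimality conditions under CPG and under a weaker condition that we introduce. We also study the still weaker cone-continuity property. It does not imply the second-order necessary condition, even for cubic polynomial constraints. For quadratic constraints, however, it implies an error bound with no remainder. We end with applications to exact penalties, augmented Lagrangians and interior point methods.

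## 1 Introduction

We study the nonlinear optimization problem

$$
\begin{aligned}
\min\quad & f_0(y)\\
\text{s.t.}\quad & f_i(y)=0,\quad i\in\mathcal I=\{1,\dots,m\},\\
& f_j(y)\le 0,\quad j\in\mathcal J=\{m+1,\dots,m+p\},
\end{aligned}\tag{NOP}
$$

whose functions are at least continuously differentiable on $\mathbb R^n$. Throughout, $F$ is the feasible set and $x\in F$ is fixed. Our statements are local, so we discard the inequalities that are inactive at $x$ and assume that all constraints vanish at $x$. The infeasibility of a point $y$ is

$$
r(y)=\max\{0;\ |f_i(y)|,\ i\in\mathcal I;\ f_j(y),\ j\in\mathcal J\}.
$$

An *error bound* holds at $x$ if $\operatorname{dist}(y,F)\le\alpha r(y)$ for some $\alpha>0$ and all $y$ near $x$. This property is also called metric subregularity.

The constraint qualifications (CQs) that concern us restrict the behavior of the cones

$$
K(y)=\Big\{\sum_{j\in\mathcal I\cup\mathcal J}\lambda_j\nabla f_j(y)\ \Big|\ \lambda_j\ge0,\ j\in\mathcal J\Big\}
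$$

for $y$ near $x$. The polar of $K(x)$ is the linearized cone $\mathcal F(x)$. Following Andreani, Haeser, Schuverdt and Silva [4], set

$$
\mathcal J_-=\{j\in\mathcal J\mid-\nabla f_j(x)\in K(x)\},\qquad \mathcal J_+=\mathcal J\setminus\mathcal J_-,\qquad \mathcal E=\mathcal I\cup\mathcal J_- .
$$

The space $L=\operatorname{span}\{\nabla f_j(x)\mid j\in\mathcal E\}$ is the *subspace component* of $K(x)$. We call $\mathcal B\subset\mathcal E$ *basic* if $\{\nabla f_i(x)\}_{i\in\mathcal B}$ is a basis of $L$.

**Definition 1.1** ([4]). *The* constant rank of the subspace component *condition (CRSC) holds at $x$ if $\{\nabla f_j(y)\}_{j\in\mathcal E}$ has constant rank near $x$. The* constant positive generator *condition (CPG) holds at $x$ if there is a basic set $\mathcal B$ such that, for all $y$ near $x$,*

$$
K(y)\subset\Big\{\sum_{j\in\mathcal B\cup\mathcal J_+}\lambda_j\nabla f_j(y)\ \Big|\ \lambda_j\ge0,\ j\in\mathcal J_+\Big\}.
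$$

**Definition 1.2** ([5]). *The* cone-continuity property *(CCP) holds at $x$ if $y^l\to x$, $v^l\in K(y^l)$ and $v^l\to v$ imply $v\in K(x)$.*

It is known that CRSC implies CPG [4] and that CPG implies CCP [5]. The interest of these conditions comes from the approximate KKT (AKKT) condition, which asks for sequences $y^l\to x$ and $v^l\in K(y^l)$ with $\nabla f_0(y^l)+v^l\to0$. Every local minimizer satisfies it [3], and so do the feasible limit points of many algorithms. Andreani, Martínez, Ramos and Silva [5] proved that CCP is the weakest condition under which AKKT implies KKT for every objective.

Error bounds hold under the Mangasarian-Fromovitz CQ (MFCQ) [20], the constant rank CQ [14], quasinormality [18], CRSC [4, 11, 16], and a recent relaxation of CRSC [1]. They also support the second-order theory. The necessary condition in which the multiplier depends on the critical direction is classical under MFCQ [7]. It has been extended to problems with an error bound or a directional error bound [9, 10, 19]. It also holds if one assumes directly a description of the second-order tangent sets [15].

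The results based on error bounds do not reach CPG. It is shown in [4] that the system

$$
y_1^3-y_2\le0,\qquad y_1^3+y_2\le0,\qquad y_1\le0,\qquad y_2^3\le0 \tag{1}
$$

satisfies CPG at the origin and has no error bound there. Indeed, the point $(-s,s^3)$ has infeasibility $s^9$ and lies at distance $s^3$ from $F$. As observed in [4], raising the exponent in the last constraint makes the infeasibility smaller than any prescribed power of $s$.

We ask about the other side of the comparison: *can the distance be made larger?* Nothing in Definition 1.1 involves second or third derivatives, so one might expect examples with distance $s^2$ or $s^{3/2}$. For smooth constraints there are none. We prove that, under CPG and for $C^3$ constraints,

$$
\operatorname{dist}(y,F)\le\alpha\big(r(y)+\|y-x\|^3\big)\qquad\text{for all }y\text{ near }x. \tag{2}
$$

Thus (1) is the worst possible case. For $C^2$ constraints the remainder is $o(\|y-x\|^2)$, which is too small to affect second-order optimality conditions. To our knowledge, neither the question nor this consequence has been considered before.

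The situation under CCP is different. For $C^\infty$ constraints no fixed exponent larger than one works in (2), and the second-order necessary condition can fail for polynomial constraints of degree three. Yet for constraints of degree two we prove that CCP implies a true error bound.

Two ideas are involved. First, CPG provides bounded multipliers near $x$, but without the complementarity on which the usual proofs of error bounds rely. We compensate by integrating along an arc from $x$ to $y$ on which the Taylor polynomials of all the constraints are monotone. Second, a parity argument shows that CCP forces the constraints in $\mathcal J_-$ to be equalities up to second order.

Section 2 constructs the monotone arcs. Section 3 uses them to prove an estimate that needs no CQ. Section 4 specializes this estimate to CPG and CCP and gives examples of sharpness. Section 5 contains the applications.

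## 2 Monotone arcs

We need the following form of Hironaka's resolution of singularities [13], as stated in [6].

**Theorem 2.1.** *Let $P\not\equiv0$ be real analytic on an open ball centered at $x$. There are an open neighborhood $V$ of $x$, a real analytic manifold $W$, and a proper analytic map $\pi:W\to V$ with the following properties.*

1. *The map $\pi$ is an isomorphism over $V\setminus P^{-1}(0)$.*
2. *Each $w\in W$ is the center of analytic coordinates $\xi$ in which $P\circ\pi$ is a monomial times a nonvanishing analytic function.*

The image of $\pi$ is closed and dense in $V$, so $\pi$ is onto. The next lemma is a routine consequence, and we prove it for completeness.

**Lemma 2.2.** *Let $p_1,\dots,p_N$ be real analytic near $x$ and vanish at $x$. For every $y$ near $x$ there is an analytic arc $\gamma:[0,1]\to\mathbb R^n$ from $x$ to $y$ such that every $p_j\circ\gamma$ is monotone and*

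$$
\|\gamma(s)-x\|\le\|y-x\|\quad\text{for all }s,\qquad \int_0^1\|\dot\gamma(s)\|\,ds\le\sqrt n\,\|y-x\|. \tag{3}
$$

*Proof.* Add the functions $y\mapsto y_i-x_i$ to the list. Their monotonicity along $\gamma$ will give (3). Remove the functions that vanish identically, and apply Theorem 2.1 to the product of the others.

Let $w\in\pi^{-1}(x)$. Analytic germs have unique factorization, so in the coordinates centered at $w$ we have $p_j(\pi(\xi))=u_j(\xi)\xi^{a_j}$ with $u_j(0)\ne0$. The degree $|a_j|$ is at least one because $p_j(x)=0$. Choose an open coordinate ball $W_w$ centered at $w$ on which $|\nabla u_j(\xi)^\top\xi|<|u_j(\xi)|$ for all $j$. For $\xi\in W_w$, the arc $\gamma(s)=\pi(s\xi)$ joins $x$ to $\pi(\xi)$, and

$$
\frac{d}{ds}p_j(\gamma(s))=s^{|a_j|-1}\,\xi^{a_j}\Big(|a_j|\,u_j(s\xi)+\nabla u_j(s\xi)^\top(s\xi)\Big).
$$

The last factor never vanishes, so $p_j\circ\gamma$ is monotone.

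Let $W_0$ be the union of the balls $W_w$. As $\pi$ is proper, $V\setminus\pi(W\setminus W_0)$ is an open neighborhood of $x$. As $\pi$ is onto, this neighborhood is contained in $\pi(W_0)$. $\square$

## 3 An error bound with remainder

From now on we fix a basic set $\mathcal B$. The letter $C$ denotes positive constants that do not depend on the point $y$. Define

$$
Z=\Big\{\lambda\in\mathbb R^{\mathcal E}\ \Big|\ \sum_{j\in\mathcal E}\lambda_j\nabla f_j(x)=0\Big\},\qquad Z_+=\{\lambda\in Z\mid\lambda_j>0,\ j\in\mathcal J_-\}.
$$

For $\lambda\in Z$ let $g_\lambda=\sum_{j\in\mathcal E}\lambda_jf_j$, so that $g_\lambda(x)=0$ and $\nabla g_\lambda(x)=0$. The following facts are essentially in [4].

**Lemma 3.1.**

1. *$L=K(x)\cap(-K(x))$.*
2. *$Z_+$ is nonempty and spans $Z$.*
3. *If $\sum_{j\in\mathcal B\cup\mathcal J_+}\lambda_j\nabla f_j(x)=0$ and $\lambda_j\ge0$ for $j\in\mathcal J_+$, then $\lambda=0$.*

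*Proof.* Consider a vanishing combination of the gradients at $x$ whose coefficients on $\mathcal J$ are nonnegative. Its coefficients on $\mathcal J_+$ must be zero, since otherwise we could solve for some $-\nabla f_j(x)$ with $j\in\mathcal J_+$.

The inclusion $L\subset K(x)$ follows from the definition of $\mathcal E$. If $v$ and $-v$ lie in $K(x)$, adding their representations shows that neither uses $\mathcal J_+$, so $v\in L$. This proves item 1.

Each $j\in\mathcal J_-$ gives a vanishing combination as above with $\lambda_j\ge1$. Their sum belongs to $Z_+$. Since $Z_+$ is open in $Z$, item 2 follows.

In item 3, a positive $\lambda_j$ with $j\in\mathcal J_+$ would give $-\nabla f_j(x)\in L+K(x)=K(x)$, which is false. The remaining coefficients vanish by linear independence. $\square$

Let $T=L^\perp$, let $P_T$ be the orthogonal projector onto $T$, and set

$$
M=\{y\mid f_i(y)=0,\ i\in\mathcal B\}.
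$$

The map $\Phi(y)=\big((f_i(y))_{i\in\mathcal B},\,P_T(y-x)\big)$ is a local diffeomorphism at $x$. Hence $\psi(t)=\Phi^{-1}(0,t)$, $t\in T$, parametrizes $M$ near $x$ and is as smooth as the constraints. We have $\psi(0)=x$, and $D\psi(0)$ is the inclusion of $T$ in $\mathbb R^n$.

The remainder will be expressed through two functions.

**Definition 3.1.** *The* width *at $x$ is*

$$
\sigma(\rho)=\max\{0;\ |f_j(z)|,\ j\in\mathcal E,\ z\in M,\ \|z-x\|\le\rho\}.
$$

*For $\kappa>0$ let*

$$
S_\kappa(y)=\Big\{\sum_{j\in\mathcal I\cup\mathcal J}\lambda_j\nabla f_j(y)\ \Big|\ \|\lambda\|_\infty\le\kappa,\ \lambda_j\ge0\text{ for }j\in\mathcal J_+\Big\}.
$$

*The* generator modulus *at $x$ is*

$$
\omega_\kappa(\rho)=\sup\{\operatorname{dist}(v,S_\kappa(y))\mid \|y-x\|\le\rho,\ v\in K(y),\ \|v\|\le1\}.
$$

The width measures how far the constraints in $\mathcal J_-$ are from being equalities, in the following sense.

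**Lemma 3.2.** *For all $y$ near $x$ and $j\in\mathcal E$, we have $|f_j(y)|\le C\big(r(y)+\sigma(2\|y-x\|)\big)$.*

*Proof.* Let $e(y)=\max_{j\in\mathcal E}|f_j(y)|$ and fix $\lambda\in Z_+$. For $j\in\mathcal J_-$ we have $f_j(y)\le r(y)$ and

$$
\lambda_jf_j(y)=g_\lambda(y)-\sum_{i\in\mathcal E\setminus\{j\}}\lambda_if_i(y)\ge-|g_\lambda(y)|-Cr(y).
$$

Hence $e(y)\le C(r(y)+|g_\lambda(y)|)$.

The point $\hat y=\psi(P_T(y-x))\in M$ satisfies $\|y-\hat y\|\le Ce(y)$ and $\|\hat y-x\|\le2\|y-x\|$. Since $\nabla g_\lambda(x)=0$, the mean value theorem gives

$$
|g_\lambda(y)|\le|g_\lambda(\hat y)|+o(1)\,e(y)\le C\sigma(2\|y-x\|)+o(1)\,e(y)
$$

as $y\to x$. We substitute this in the previous bound and absorb the term $o(1)e(y)$ in the left-hand side. $\square$

We can now prove the basic estimate.

**Theorem 3.3.** *Let the constraints be $C^k$ with $k\ge2$, and let $\kappa>0$. There is $\alpha>0$ such that, as $\rho=\|y-x\|\to0$,*

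$$
\operatorname{dist}(y,F)\le\alpha\big(r(y)+\sigma(2\rho)+\rho\,\omega_\kappa(3\rho)\big)+o(\rho^k). \tag{4}
$$

*If the constraints are analytic, the term $o(\rho^k)$ can be omitted.*

*Proof.* Let $p_j$ be the Taylor polynomial of degree $k$ of $f_j$ at $x$. In the analytic case take $p_j=f_j$ instead. Then

$$
\tau(\rho)=\max_j\ \max_{\|z-x\|\le\rho}\|\nabla f_j(z)-\nabla p_j(z)\|
$$

is $o(\rho^{k-1})$, and it is zero in the analytic case. Fix $y\neq x$ near $x$ and let $\gamma$ be the arc given by Lemma 2.2. The function $\varphi(s)=\operatorname{dist}(\gamma(s),F)$ is Lipschitz and $\varphi(0)=0$.

Let $s\in(0,1)$ be a point where $\varphi$ is differentiable and positive. Let $z$ be a point of $F$ nearest to $\gamma(s)$, and put $v=(\gamma(s)-z)/\varphi(s)$. We have $\varphi(s')\le\|\gamma(s')-z\|$ for all $s'$, with equality at $s'=s$. Therefore

$$
\dot\varphi(s)=v^\top\dot\gamma(s).
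$$

The point $z$ minimizes $\frac12\|\cdot-\gamma(s)\|^2$ over $F$, so it is an AKKT point of that problem [3]. After normalization, we obtain $z^l\to z$ and unit vectors $v^l\in K(z^l)$ with $v^l\to v$. By (3), $\|z-x\|\le2\rho$. Thus $\operatorname{dist}(v^l,S_\kappa(z^l))\le\omega_\kappa(3\rho)$ for large $l$. The coefficients in the definition of $S_\kappa$ range over a compact set, so in the limit

$$
\Big\|v-\sum_j\lambda_j\nabla f_j(z)\Big\|\le\omega_\kappa(3\rho)
$$

for some $\lambda$ with $\|\lambda\|_\infty\le\kappa$ and $\lambda_j\ge0$ on $\mathcal J_+$.

The gradients are Lipschitz near $x$, so $\|\nabla f_j(z)-\nabla p_j(\gamma(s))\|\le C\varphi(s)+\tau(\rho)$. Writing $q_j=p_j\circ\gamma$, we arrive at

$$
\dot\varphi\le\kappa\sum_{j\in\mathcal E}|\dot q_j|+\kappa\sum_{j\in\mathcal J_+}\max\{0,\dot q_j\}+C\big(\varphi+\tau(\rho)+\omega_\kappa(3\rho)\big)\|\dot\gamma\|. \tag{5}
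$$

At interior points where $\varphi$ is differentiable and zero we have $\dot\varphi=0$. Hence (5) holds almost everywhere.

Each $q_j$ is monotone and $q_j(0)=0$, so

$$
\int_0^1|\dot q_j|=|p_j(y)|,\qquad\int_0^1\max\{0,\dot q_j\}=\max\{0,p_j(y)\}.
$$

Gronwall's inequality and (3) now give

$$
\operatorname{dist}(y,F)\le Ce^{C\rho}\Big(\sum_{j\in\mathcal E}|p_j(y)|+\sum_{j\in\mathcal J_+}\max\{0,p_j(y)\}+\rho\,\tau(\rho)+\rho\,\omega_\kappa(3\rho)\Big).
$$

Finally, $|p_j(y)-f_j(y)|\le\rho\,\tau(\rho)$, and (4) follows from Lemma 3.2. $\square$

Applying Gronwall's inequality to the distance function is a standard device in the theory of invariant sets [8, Chapter 4]. What makes it useful here is the choice of the arc.

## 4 The remainder under CPG and related constraint qualifications

We estimate first $\omega_\kappa$ and then $\sigma$. The generator modulus places CPG and CCP on a common scale.

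**Proposition 4.1.**

1. *If CPG holds at $x$, then $\omega_\kappa(\rho)=0$ for some $\kappa$ and all small $\rho$.*
2. *CCP holds at $x$ if and only if, for some $\kappa$, $\omega_\kappa(\rho)\to0$ as $\rho\to0$.*

*Proof.* 1. Apply item 3 of Lemma 3.1 to the basic set given by CPG. By compactness and continuity there is $\kappa$ such that

$$
\|\lambda\|_\infty\le\kappa\,\Big\|\sum_{j\in\mathcal B\cup\mathcal J_+}\lambda_j\nabla f_j(y)\Big\|
$$

for all $y$ near $x$ and all $\lambda$ that are nonnegative on $\mathcal J_+$. Hence every $v\in K(y)$ with $\|v\|\le1$ lies in $S_\kappa(y)$.

2. For each $\kappa$, the compact set $S_\kappa(y)$ depends continuously on $y$ in the Hausdorff metric. Moreover, $S_\kappa(x)\subset K(x)$ because $L\subset K(x)$. Thus $\omega_\kappa(\rho)\to0$ implies CCP.

Conversely, by Carathéodory's lemma every element of $K(x)$ has a representation with the correct signs that uses linearly independent gradients. Hence, for $\kappa$ large, $S_\kappa(x)$ contains all $v\in K(x)$ with $\|v\|\le1$. Let $y^l\to x$ and $v^l\in K(y^l)$ with $\|v^l\|\le1$. Under CCP all limit points of $v^l$ lie in $S_\kappa(x)$, so $\operatorname{dist}(v^l,S_\kappa(y^l))\to0$. $\square$

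Estimate (4) singles out an intermediate rate.

**Definition 4.1.** *The* superlinear cone-continuity property *(SCCP) holds at $x$ if $\omega_\kappa(\rho)=o(\rho)$ for some $\kappa$.*

By Proposition 4.1, CPG implies SCCP and SCCP implies CCP. In particular, SCCP is a constraint qualification.

We turn to the width. For $y$ near $x$, let $T(y)$ be the orthogonal complement of $\{\nabla f_i(y)\}_{i\in\mathcal B}$, and let $\Pi(y)$ be the orthogonal projector onto it. The map $\Pi$ is continuous and $T(x)=T$.

**Lemma 4.2.** *If $\lambda\in Z_+$, then $\Pi(y)\nabla g_\lambda(y)\in K(y)$ for all $y$ near $x$.*

*Proof.* We have $\Pi(y)\nabla g_\lambda(y)=\sum_{j\in\mathcal E}\lambda_j\nabla f_j(y)-\sum_{i\in\mathcal B}b_i(y)\nabla f_i(y)$ with continuous functions $b_i$. These vanish at $x$ because $\nabla g_\lambda(x)=0$. So the total coefficient of each index in $\mathcal J_-$ stays positive near $x$. $\square$

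The next result says that, under CCP, the leading term of the width cannot have even degree.

**Theorem 4.3.** *Let CCP hold at $x$ and let the constraints be $C^k$, where $k\ge2$ is even. If $\sigma(\rho)=o(\rho^{k-1})$, then $\sigma(\rho)=o(\rho^k)$.*

*Proof.* For $j\in\mathcal E$, the derivatives of $f_j\circ\psi$ of order less than $k$ vanish at $0$. Hence there is a homogeneous polynomial $P_j$ of degree $k$ on $T$, possibly zero, such that

$$
f_j(\psi(t))=P_j(t)+o(\|t\|^k),\qquad\nabla(f_j\circ\psi)(t)=\nabla P_j(t)+o(\|t\|^{k-1}).
$$

We must show that every $P_j$ is zero. Fix $\lambda\in Z_+$ and $t\in T$, and let $P=\sum_j\lambda_jP_j$. For small $s>0$ put $y_s=\psi(st)$ and $A_s=D\psi(st)$. The range of $A_s$ is $T(y_s)$, so $\Pi(y_s)=A_s(A_s^\top A_s)^{-1}A_s^\top$. By the chain rule,

$$
s^{1-k}\,\Pi(y_s)\nabla g_\lambda(y_s)=A_s(A_s^\top A_s)^{-1}\,s^{1-k}\,\nabla(g_\lambda\circ\psi)(st)\ \longrightarrow\ \nabla P(t)\in T
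$$

as $s\to0$. The left-hand side belongs to $K(y_s)$ by Lemma 4.2. Thus CCP gives $\nabla P(t)\in K(x)$.

The same holds for $-t$, and $\nabla P(-t)=-\nabla P(t)$ because $k$ is even. Therefore $\nabla P(t)\in L\cap T=\{0\}$ for every $t$, and $P=0$.

Since $Z_+$ spans $Z$, we have $\sum_j\lambda_jP_j=0$ for all $\lambda\in Z$. Clearly $P_i=0$ for $i\in\mathcal B$. For $j\in\mathcal E\setminus\mathcal B$, some $\lambda\in Z$ is supported on $\mathcal B\cup\{j\}$ and has $\lambda_j=1$. Hence $P_j=0$ as well. $\square$

For $C^\infty$ constraints, let $\nu$ be the least order of vanishing at $0$ of the functions $f_j\circ\psi$, $j\in\mathcal E$. We set $\nu=\infty$ if all their derivatives vanish at $0$.

**Corollary 4.4.** *Let CCP hold at $x$. Then $\sigma(\rho)=o(\rho^2)$ for $C^2$ constraints, and $\sigma(\rho)=O(\rho^3)$ for $C^3$ constraints. For $C^\infty$ constraints, $\nu\in\{3,5,7,\dots\}\cup\{\infty\}$.*

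*Proof.* The gradients $\nabla f_j(x)$, $j\in\mathcal E$, are orthogonal to $T$, so $\sigma(\rho)=o(\rho)$. The claims follow from Theorem 4.3 and Taylor's formula. $\square$

This gives the answer to the question in the introduction.

**Theorem 4.5.** *In each case below there is $\alpha>0$ such that the stated inequality holds for $y$ near $x$.*

1. *If SCCP holds at $x$, in particular if CPG does, and the constraints are $C^2$, then*
$$
\operatorname{dist}(y,F)\le\alpha r(y)+o(\|y-x\|^2). \tag{6}
$$
2. *If CPG holds at $x$ and the constraints are $C^3$, then*
$$
\operatorname{dist}(y,F)\le\alpha\big(r(y)+\|y-x\|^3\big).
$$
3. *If CPG holds at $x$ and the constraints are $C^\infty$, the exponent $3$ can be replaced by any given positive integer $k\le\nu$. If the constraints are analytic and $\nu=\infty$, then $\operatorname{dist}(y,F)\le\alpha r(y)$.*

*Proof.* Insert Proposition 4.1 and Corollary 4.4 in (4). In item 3 we have $\sigma(\rho)=O(\rho^k)$. In the analytic case with $\nu=\infty$, the functions $f_j\circ\psi$ vanish identically near $0$, so $\sigma(\rho)=0$ for small $\rho$. $\square$

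Under CCP alone, (4) gives only the remainder $o(\|y-x\|)$. For quadratic constraints a different argument removes the remainder completely.

**Theorem 4.6.** *Let CCP hold at $x$, and suppose that the functions $f_j$, $j\in\mathcal E$, are polynomials of degree at most two. Then $F$ coincides near $x$ with the set*

$$
\{y\mid f_i(y)=0,\ i\in\mathcal B;\ \ f_j(y)\le0,\ j\in\mathcal J_+\}, \tag{7}
$$

*whose description satisfies MFCQ at $x$. Moreover, an error bound holds at $x$ for the original constraints.*

*Proof.* We may assume $x=0$. Fix $\lambda\in Z_+$. Then $g_\lambda(y)=\frac12y^\top Hy$ with $H$ symmetric. We claim that

$$
\Pi(y)H=0\qquad\text{for all }y\in\ker H\text{ near }0. \tag{8}
$$

Otherwise there are $y^l\to0$ in $\ker H$ and vectors $h^l$ such that $v^l=\Pi(y^l)Hh^l$ has norm one. Passing to a subsequence, $v^l$ converges to a unit vector $v\in T$. Since $\nabla g_\lambda(y^l\pm sh^l)=\pm sHh^l$, Lemma 4.2 gives

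$$
\pm\Pi(y^l\pm sh^l)Hh^l\in K(y^l\pm sh^l)
$$

for large $l$ and small $s>0$. Choose $s=s_l$ so small that $s_l\|h^l\|\le1/l$ and these two vectors are within $1/l$ of $\pm v^l$. Then CCP yields $\pm v\in K(0)$. Hence $v\in L\cap T=\{0\}$, a contradiction.

Transposing (8), we see that $T(y)\subset\ker H$ for all $y\in\ker H$ near $0$. Consider the restriction of $(f_i)_{i\in\mathcal B}$ to the subspace $\ker H$. At each such $y$ the kernel of its derivative is $T(y)$, so this restriction has constant rank near $0$. By the rank theorem, its zero set $M\cap\ker H$ is, near $0$, a submanifold of dimension $\dim T=\dim M$. It therefore contains a neighborhood of $0$ in $M$. So $g_\lambda$ vanishes on $M$ near $0$.

Since $Z_+$ contains a basis of $Z$, the same is true for every $\lambda\in Z$. As at the end of the proof of Theorem 4.3, all $f_j$ with $j\in\mathcal E$ then vanish on $M$ near $0$. Thus $\sigma(\rho)=0$ for small $\rho$, and Lemma 3.2 becomes

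$$
|f_j(y)|\le Cr(y),\qquad j\in\mathcal E. \tag{9}
$$

The vanishing on $M$ shows that the set (7) is locally contained in $F$, and (9) gives the reverse inclusion. By item 3 of Lemma 3.1, the description (7) satisfies MFCQ, so it has an error bound [20]. By (9), its infeasibility measure is at most $Cr(y)$. $\square$

Reductions to MFCQ were obtained by Lu [17] under the constant rank CQ and are studied systematically in [1]. Theorem 4.6 assumes no rank condition, and its hypotheses do not imply CRSC. For instance, the system $y_2(1+y_1)=0$, $y_2^2\le0$, $-y_1\le0$ satisfies CPG at the origin but not CRSC.

The following examples, all at $x=0$, show that these results are sharp.

**Example 4.1.** Let $\nu\ge3$ be odd, and generalize (1) to the inequalities given by

$$
f_1=y_1^\nu-y_2,\qquad f_2=y_1^\nu+y_2,\qquad f_3=y_1,\qquad f_4=y_2^3 .
$$

Here $\mathcal J_+=\{3\}$, and CPG holds with $\mathcal B=\{1\}$ because

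$$
\nabla f_2=-\nabla f_1+2\nu y_1^{\nu-1}\nabla f_3,\qquad\nabla f_4=3y_2^2\big(-\nabla f_1+\nu y_1^{\nu-1}\nabla f_3\big).
$$

The least order of vanishing on $M$ is $\nu$, and $F=\{y\mid y_1^\nu\le y_2\le0\}$. For $s>0$, the point $(-s,s^\nu)$ has infeasibility $s^{3\nu}$ and distance $s^\nu$ to $F$. So the exponents in items 2 and 3 of Theorem 4.5 cannot be increased in general.

If we replace $y_1^\nu$ by $\operatorname{sgn}(y_1)|y_1|^\nu$ with real $\nu\in(2,3)$, the same computation shows that no fixed exponent above two works for $C^2$ constraints.

**Example 4.2.** SCCP is strictly weaker than CPG. Add $f_5=-y_2^3\le0$ to (1). The basic sets are $\{1\}$ and $\{2\}$. They are ruled out, respectively, by the unique representations

$$
\nabla f_5=3y_2^2(\nabla f_1-3y_1^2\nabla f_3),\qquad\nabla f_4=3y_2^2(\nabla f_2-3y_1^2\nabla f_3).
$$

However, each $v\in K(y)$ has $v_1\ge0$ and equals $v_1\nabla f_3+\frac12v_2(\nabla f_2-\nabla f_1)$. Hence $\omega_1\equiv0$.

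**Example 4.3.** In SCCP, $o(\rho)$ cannot be replaced by $O(\rho)$. In $\mathbb R^3$ consider

$$
f_1=y_3-y_1^2=0,\qquad f_2=-y_2\le0,\qquad f_3=(y_3-y_2)^3\le0 .
$$

Each $v\in K(y)$ has the form $a\nabla f_1+b\nabla f_2+c\,(0,-1,1)$ with $b,c\ge0$, that is,

$$
v=(a+c)\nabla f_1+(b+c)\nabla f_2+(2cy_1,0,0).
$$

If $\|v\|\le1$, then $|a+c|\le1$ and $0\le c\le b+c\le1$. Hence $\omega_1(\rho)\le2\rho$, and CCP holds.

Feasible points satisfy $y_2\ge y_1^2$. So the point $(s,0,s^2)$, whose infeasibility is $s^6$, is at distance at least $s^2/C$ from $F$. Thus (6) fails.

**Example 4.4.** Under CCP, no fixed exponent above one works for $C^\infty$ constraints. Let $0<\theta\le2$ and $h(y)=\|y\|^{1+\theta}-y_2$ on $\mathbb R^2$. Let $\chi(t)=e^{-1/t}$ for $t>0$ and $\chi(t)=0$ otherwise. Consider

$$
f_1=-y_2\le0,\qquad f_2=\chi\circ h\le0 .
$$

As $y\to0$, the derivatives of $h$ grow at most like powers of $1/\|y\|$, while each $\chi^{(i)}(h(y))$ decays faster than any power of $\|y\|$. So $f_2$ is $C^\infty$.

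Since $\nabla f_2$ is a nonnegative multiple of $\nabla h=\nabla f_1+O(\|y\|^\theta)$, we have $\omega_2(\rho)=O(\rho^\theta)$, and CCP holds. The infeasibility of $(s,0)$ is smaller than any power of $s$. Its distance to $F$ is at least $s^{1+\theta}/C$, because $h$ is locally Lipschitz and nonpositive on $F$. This also shows that the term $\rho\,\omega_\kappa(3\rho)$ in (4) has the right order.

Finally, SCCP and the error bound are independent conditions. System (1) satisfies only the first. The system $\pm y_2-y_1^2\le0$ satisfies $\operatorname{dist}(y,F)\le r(y)$, but its width has order $\rho^2$, so even CCP fails by Corollary 4.4.

## 5 Applications

### 5.1 Second-order optimality conditions

In this subsection all functions in (NOP) are $C^2$. Let $\mathcal L(y,\lambda)=f_0(y)+\sum_j\lambda_jf_j(y)$, and let $\Lambda$ be the set of KKT multipliers at $x$. Define

$$
\mathcal C=\{d\in\mathcal F(x)\mid\nabla f_0(x)^\top d=0\},\qquad Q(d)=\sup_{\lambda\in\Lambda}d^\top\nabla^2_{yy}\mathcal L(x,\lambda)\,d .
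$$

We use the classical argument by linear programming duality [7]. The two facts that it needs, feasibility of an auxiliary program and feasible points close to parabolas, come from Section 4.

**Theorem 5.1.** *Let $x$ be a KKT point where SCCP holds. For every $d\in\mathcal C$, the supremum $Q(d)$ is finite and attained. Moreover, with the convention $\inf\emptyset=+\infty$,*

$$
\liminf_{z\to x,\ z\in F\setminus\{x\}}\frac{f_0(z)-f_0(x)}{\frac12\|z-x\|^2}=\inf\{Q(d)\mid d\in\mathcal C,\ \|d\|=1\}. \tag{10}
$$

*Proof.* Fix $d\in\mathcal C$ and consider the linear program in $w$

$$
\begin{aligned}
\min\quad&\nabla f_0(x)^\top w+d^\top\nabla^2f_0(x)d\\
\text{s.t.}\quad&\nabla f_i(x)^\top w+d^\top\nabla^2f_i(x)d=0,\quad i\in\mathcal I,\\
&\nabla f_j(x)^\top w+d^\top\nabla^2f_j(x)d\le0,\quad j\in\mathcal J\text{ with }\nabla f_j(x)^\top d=0 .
\end{aligned}
$$

We have $d\in\mathcal F(x)\subset T$. Corollary 4.4 gives $f_j(\psi(sd))=o(s^2)$ for $j\in\mathcal E$. Thus the second derivative $w_0$ of $s\mapsto\psi(sd)$ at zero satisfies the constraints with indexes in $\mathcal E$ as equalities. By item 3 of Lemma 3.1 and Motzkin's theorem of the alternative, some $d_0\in T$ has $\nabla f_j(x)^\top d_0<0$ for all $j\in\mathcal J_+$. Adding a large multiple of $d_0$ to $w_0$ gives a feasible point of the linear program.

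Every $\lambda\in\Lambda$ satisfies $\sum_j\lambda_j\nabla f_j(x)^\top d=0$, and so $\lambda_j=0$ whenever $\nabla f_j(x)^\top d<0$. Hence the dual program is exactly the maximization that defines $Q(d)$. Both programs are feasible, so both have solutions with value $Q(d)$.

Let $w$ be a primal solution and set $y(s)=x+sd+\frac12s^2w$ for $s>0$. Then $r(y(s))=o(s^2)$. By (6), there are feasible points $z(s)=y(s)+o(s^2)$, and

$$
f_0(z(s))=f_0(x)+\tfrac12s^2Q(d)+o(s^2).
$$

This proves the inequality $\le$ in (10).

For the reverse inequality, suppose that the left-hand side is less than $+\infty$. Take a sequence $z^l$ that realizes it, with $(z^l-x)/\|z^l-x\|\to d$. Then $d\in\mathcal F(x)$ and $\nabla f_0(x)^\top d\le0$, so $d\in\mathcal C$ by the KKT condition. For every $\lambda\in\Lambda$,

$$
f_0(z^l)-f_0(x)\ge\mathcal L(z^l,\lambda)-\mathcal L(x,\lambda)=\tfrac12\|z^l-x\|^2\big(d^\top\nabla^2_{yy}\mathcal L(x,\lambda)d+o(1)\big).
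$$

Hence the left-hand side of (10) is at least $Q(d)$. $\square$

We say that *growth of order $q$* holds at $x$ if $f_0(z)\ge f_0(x)+c\|z-x\|^q$ for some $c>0$ and all feasible $z$ near $x$.

**Corollary 5.2.** *Let CPG, or more generally SCCP, hold at $x$.*

1. *If $x$ is a local minimizer, then for each $d\in\mathcal C$ there is $\lambda\in\Lambda$ with $d^\top\nabla^2_{yy}\mathcal L(x,\lambda)d\ge0$.*
2. *Growth of order two holds at $x$ if and only if $\Lambda\ne\emptyset$ and $Q(d)>0$ for all $d\in\mathcal C\setminus\{0\}$.*
3. *If $\{\nabla f_j(x)\}_{j\in\mathcal B\cup\mathcal J_+}$ is linearly independent, then $Q(d)=d^\top\nabla^2_{yy}\mathcal L(x,\lambda)d$ for every $\lambda\in\Lambda$ and $d\in\mathcal C$.*

*Proof.* Since SCCP is a CQ, items 1 and 2 follow from Theorem 5.1. Under the assumption of item 3, any two multipliers agree on $\mathcal J_+$, so their difference is some $\mu\in Z$. As $\nabla g_\mu(x)=0$ and $g_\mu(\psi(sd))=o(s^2)$, we get $d^\top\nabla^2g_\mu(x)d=0$. $\square$

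These statements are not covered by results that assume a directional error bound. In (1) the error bound fails along $(-1,0)$, which generates the whole linearized cone.

They also do not extend to CCP. In Example 4.3 take $f_0=y_2-\frac12y_1^2$. The origin is a global minimizer, every multiplier has $\lambda_1=0$ and $\lambda_2=1$, and the critical direction $d=(1,0,0)$ has $Q(d)=-1$.

### 5.2 Algorithmic applications

#### 5.2.1 Exact penalties and augmented Lagrangians

Without an error bound, the penalty function $f_0+\beta r$ need not be exact. Under CPG it is exact below a universal order of growth.

**Theorem 5.3.** *Let growth of order $q\ge1$ hold at $x$ with constant $c$. Assume one of the following:*

1. *CPG holds at $x$, the constraints are $C^3$, and $q<3$.*
2. *SCCP holds at $x$, the constraints are $C^2$, and $q\le2$.*

*Then there is $\beta>0$ such that $f_0(y)+\beta r(y)\ge f_0(x)+\frac c2\|y-x\|^q$ for all $y$ near $x$.*

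*Proof.* The function $f_0-c\|\cdot-x\|^q$ is Lipschitz near $x$, and it is at least $f_0(x)$ at nearby feasible points. Comparing $y$ with a nearest feasible point, as in Clarke's exact penalty principle [8], we get

$$
f_0(y)-c\|y-x\|^q\ge f_0(x)-C\operatorname{dist}(y,F).
$$

In both cases Theorem 4.5 gives $\operatorname{dist}(y,F)\le\alpha r(y)+o(\|y-x\|^q)$. $\square$

The threshold $q<3$ is sharp. For (1), the objective $f_0=-y_2-\frac12y_1^3$ is at least $\frac12|y_1|^3$ on $F$, so growth of order three holds at the origin. But at $(-s,s^3)$ the penalty function equals $-\frac12s^3+\beta s^9$, which is negative for small $s>0$.

Now consider a safeguarded augmented Lagrangian method. It uses penalty parameters $\beta_l>0$ and a bounded sequence $\bar\lambda^l$ that is nonnegative on $\mathcal J$. Define

$$
\lambda^l_i(y)=\bar\lambda^l_i+\beta_lf_i(y),\ \ i\in\mathcal I,\qquad\lambda^l_j(y)=\max\{0,\bar\lambda^l_j+\beta_lf_j(y)\},\ \ j\in\mathcal J .
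$$

The $l$-th subproblem minimizes $\mathcal L_l(y)=f_0(y)+\|\lambda^l(y)\|^2/(2\beta_l)$. Boundedness of the multiplier estimates is known under conditions that imply an error bound, such as quasinormality [2]. The next result needs no error bound. In exchange, it assumes growth and an inequality that holds, for example, when the subproblems are solved globally.

**Corollary 5.4.** *Under the assumptions of Theorem 5.3, let $y^l\to x$ satisfy $\mathcal L_l(y^l)\le\mathcal L_l(x)$. Then the sequence $\lambda^l(y^l)$ is bounded.*

*Proof.* Let $a=\|\lambda^l(y^l)\|$ and $b=\|\bar\lambda^l\|$. By definition, $\beta_lr(y^l)\le a+b$. For large $l$, the hypothesis and Theorem 5.3 give

$$
a^2-b^2\le2\beta_l\big(f_0(x)-f_0(y^l)\big)\le2\beta\beta_l\,r(y^l)\le2\beta(a+b).
$$

Hence $a\le b+2\beta$. $\square$

#### 5.2.2 Interior point methods

Suppose that there are only inequality constraints and that $x$ is a limit of strictly feasible points. In this setting the constant positive linear dependence condition [12] and CRSC [4] reduce to MFCQ, while (1) shows that CPG does not. Our results limit how much CPG, or even CCP, can add.

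**Corollary 5.5.** *Let $m=0$, and suppose that CCP holds at $x$ but MFCQ does not. If the constraints are $C^3$, then $\min_{j\in\mathcal J}|f_j(y)|\le C\|y-x\|^3$ for all feasible $y$ near $x$. If the constraints are polynomials of degree at most two, then no point near $x$ is strictly feasible.*

*Proof.* Since $m=0$ and MFCQ fails, $\mathcal J_-\ne\emptyset$. The first claim follows from Lemma 3.2 and Corollary 4.4. The second follows from (9). $\square$

Thus, for quadratic inequality constraints, CCP and MFCQ are equivalent at every limit of strictly feasible points.

## 6 Conclusion

For $C^3$ constraints, CPG misses an error bound by at most a cubic term, and the counterexample in [4] is extremal. As a result, this first-order condition, designed for the convergence analysis of algorithms, also gives no-gap second-order conditions for $C^2$ problems. For $C^3$ constraints it makes the penalty function exact under growth of any order below three. The second-order conditions remain valid under the weaker SCCP and fail under CCP. For quadratic constraints, CCP implies a full error bound.

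Two questions remain. We do not know the worst remainder under CCP for polynomial constraints of a given degree $D\ge3$ in $n$ variables. It would also be interesting to extend Theorem 3.3 to conic constraints, where Lemma 2.2 would need a substitute adapted to the order defined by the cone.

## References

[1] R. Andreani, M. da Rosa, and L. D. Secchin. A new constant-rank-type condition related to MFCQ and local error bounds. Preprint, Optimization Online, 2025, revised 2026.

[2] R. Andreani, N. S. Fazzio, M. L. Schuverdt, and L. D. Secchin. A sequential optimality condition related to the quasi-normality constraint qualification and its algorithmic consequences. *SIAM Journal on Optimization*, 29:743–766, 2019.

[3] R. Andreani, G. Haeser, and J. M. Martínez. On sequential optimality conditions for smooth constrained optimization. *Optimization*, 60:627–641, 2011.

[4] R. Andreani, G. Haeser, M. L. Schuverdt, and P. J. S. Silva. Two new weak constraint qualifications and applications. *SIAM Journal on Optimization*, 22:1109–1135, 2012.

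[5] R. Andreani, J. M. Martínez, A. Ramos, and P. J. S. Silva. A cone-continuity constraint qualification and algorithmic consequences. *SIAM Journal on Optimization*, 26:96–110, 2016.

[6] M. F. Atiyah. Resolution of singularities and division of distributions. *Communications on Pure and Applied Mathematics*, 23:145–150, 1970.

[7] A. Ben-Tal. Second-order and related extremality conditions in nonlinear programming. *Journal of Optimization Theory and Applications*, 31:143–165, 1980.

[8] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, and P. R. Wolenski. *Nonsmooth Analysis and Control Theory.* Springer, 1998.

[9] H. Gfrerer, J. J. Ye, and J. Zhou. Second-order optimality conditions for nonconvex set-constrained optimization problems. *Mathematics of Operations Research*, 47:2344–2365, 2022.

[10] L. Guo, G.-H. Lin, and J. J. Ye. Second-order optimality conditions for mathematical programs with equilibrium constraints. *Journal of Optimization Theory and Applications*, 158:33–64, 2013.

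[11] L. Guo, J. Zhang, and G.-H. Lin. New results on constraint qualifications for nonlinear extremum problems and extensions. *Journal of Optimization Theory and Applications*, 163:737–754, 2014.

[12] G. Haeser. On the global convergence of interior-point nonlinear programming algorithms. *Computational and Applied Mathematics*, 29:125–138, 2010.

[13] H. Hironaka. Resolution of singularities of an algebraic variety over a field of characteristic zero, I and II. *Annals of Mathematics*, 79:109–326, 1964.

[14] R. Janin. Directional derivative of the marginal function in nonlinear programming. *Mathematical Programming Study*, 21:110–126, 1984.

[15] H. Kawasaki. Second-order necessary conditions of the Kuhn-Tucker type under new constraint qualifications. *Journal of Optimization Theory and Applications*, 57:253–264, 1988.

[16] A. Y. Kruger, L. Minchenko, and J. V. Outrata. On relaxing the Mangasarian-Fromovitz constraint qualification. *Positivity*, 18:171–189, 2014.

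[17] S. Lu. Implications of the constant rank constraint qualification. *Mathematical Programming*, 126:365–392, 2011.

[18] L. Minchenko and A. Tarakanov. On error bounds for quasinormal programs. *Journal of Optimization Theory and Applications*, 148:571–579, 2011.

[19] A. Mohammadi, B. S. Mordukhovich, and M. E. Sarabi. Parabolic regularity in geometric variational analysis. *Transactions of the American Mathematical Society*, 374:1711–1763, 2021.

[20] S. M. Robinson. Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems. *SIAM Journal on Numerical Analysis*, 13:497–513, 1976.
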